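\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\one}{\mathbf{1}}

\title{Adversarial Bandits with Knapsack without a null action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal competitive ratio of adversarial Bandits with Knapsack (BwK) when every action consumes at least $c_{min}>0$ of each of $d$ resources, so that the player cannot wait for free. Let there be $K$ actions and a budget $B$, and allow an additive loss $A$ anywhere between $\tilde O(\sqrt{KB})$ and a small constant times $B$. We show that the optimal ratio against the best fixed action is $\Theta(\min\{K,\log(B/A)\})$ for $d=1$, and $\Theta(\min\{K,(B/A)^{2(d-1)}\})$ for every $d\ge2$. The constants depend only on $d$ and $c_{min}$. With a null action the ratio is known to be logarithmic, so removing that action has an exponential price once there are two resources. Our algorithm, EXP3.KKM, joins independent bandit learners into a family that varies slowly with a vector of resource prices, and is analyzed by a fixed point argument. We also find the optimal trade-off between stochastic and adversarial performance, and the cost of high probability guarantees. Finally, when costs may vanish, we find the optimal probability of having both small regret and small overspending.
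\end{abstract}

\section{Introduction}

Bandits with Knapsack (BwK) is a model of sequential decision making in which learning consumes resources \cite{bks}. In each round a player selects one of $K$ actions, collects its reward, and pays its cost in each of $d$ resources. The game is over as soon as one resource exceeds its budget $B$. In the stochastic setting the outcomes are i.i.d.\ over time, and in the adversarial setting they are arbitrary.

Most of the theory assumes a \emph{null action}, which earns nothing and costs nothing. Many systems have none. A sensor drains its battery while idle, and a clinical trial pays its staff whether or not it enrols a patient. Rangi, Franceschetti and Tran-Thanh \cite{rft} studied such a model, with one resource and costs in $[c_{min},1]$. They asked what can be achieved against an adversary, and whether one algorithm can be optimal in both settings.

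They state an adversarial regret bound of $O(\sqrt{KB\log K})$, which has since been quoted as evidence that one resource is an easy case \cite{isss}. This bound cannot hold. Its proof uses that the player and the best action stop within $K/c_{min}$ rounds of each other, whereas they can stop $\Theta(B)$ rounds apart. Section 2 gives an example with linear regret. The questions of \cite{rft} therefore have to be asked in terms of the competitive ratio. The known competitive algorithms do not answer them, because they rely on the null action.

Our contribution has three parts. First, we determine the optimal ratio up to constants, for every number of resources. With an additive loss $\delta B$ and enough actions, it is $\Theta(\log(1/\delta))$ for one resource and $\Theta(\delta^{-2(d-1)})$ for $d\ge2$ resources. The upper bound uses bandit feedback only and holds against the best fixed distribution. The lower bound holds against the best fixed action, even for a player who sees each round before acting.

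Second, we show that the two settings cannot be unified. Keeping a fraction $1-\epsilon$ of the stochastic optimum multiplies the optimal adversarial ratio by $\Theta(1/\epsilon)$. We also show that high probability guarantees, left as future work in \cite{rft}, are exponentially more expensive for $d=1$ and impossible for $d\ge2$.

Third, we consider $T$ rounds with costs that may vanish. It is known that small regret and small overspending cannot be guaranteed together \cite{mty}. We show that the optimal probability of keeping both below $\delta T$ is $\Theta(\delta^{2d})$ when there are enough actions. Table \ref{tab} compares the competitive ratios with the literature.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\textbf{Setting} & \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
Null action \cite{isss} & $O(d\log T)$ & $\Omega(\log T)$\\
Null action \cite{ks} & $O(\log d\log T)$ & $\Omega(\log d)$\\
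No null action, $d=1$ (this work) & $O(\log(1/\delta))$ & $\Omega(\log(1/\delta))$\\
No null action, $d\ge2$ (this work) & $O(\delta^{-2(d-1)})$ & $\Omega(\delta^{-2(d-1)})$\\
No null action, $d=1$, w.h.p.\ (this work) & $O(1/\delta)$ & $\Omega(1/\delta)$
\end{tabular}
\caption{Competitive ratios in adversarial BwK. Here $T$ is the horizon and $\delta B$ is the additive loss. The lower bounds assume enough actions.}\label{tab}
\end{table}

\subsection{Related Work}

Stochastic bandits with one budget were studied in \cite{kube,ding}, and with several budgets in \cite{bks}. The adversarial problem with positive costs appears in \cite{zt,rft}. Mannor and Shimkin \cite{ms} showed that regret minimization fails in the related model of repeated games with variable stage duration.

With a null action, Immorlica, Sankararaman, Schapire and Slivkins \cite{isss} obtained a logarithmic ratio, also with high probability. They proved an $\Omega(K)$ bound against the best fixed action as well. There it coexists with the logarithmic upper bound, whereas our $\Omega(K)$ bound persists up to polynomial values of $K$. Kesselheim and Singla \cite{ks} improved the dependence on $d$, and a constant ratio for $B=\Omega(T)$ was given in \cite{cck}. The load balancing result of \cite{ks} and the algorithm of \cite{sms} need no null action, but they overspend by a logarithmic factor. We know of no earlier ratio below the trivial value $K$ for hard budgets without a null action.

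Several of our ingredients are borrowed. Learning on a Lagrangian with a guessed scale is from \cite{isss}. Our base learner is EXP3 \cite{exp3} with implicit exploration and weight sharing \cite{neu}, and regret on intervals has been used in constrained bandits before \cite{bcc}. A few parameters per resource are known to encode a good online allocation when requests are seen in advance \cite{vvs,llmv}. Finding prices by labelling a simplex goes back to Scarf \cite{scarf}. Our lower bound for $d=1$ adapts the increasing offers of \cite{efkt,isss}, and forcing guesses by binary search is familiar from advice complexity \cite{bkll}.

\section{Problem Formulation}

There are $K\ge2$ actions and $d\ge1$ resources, each with an integer budget $B$. We measure costs in units of $c_{min}$ and put $\kappa=1/c_{min}>1$. Before the game, an adversary fixes rewards $r_t(i)\in[0,1]$ and costs $c_t(i)\in[1,\kappa]^d$. At round $t$, a player $\mathcal P$ chooses $i_t$ and observes only $r_t(i_t)$ and $c_t(i_t)$. Let $\tau\le B$ be the largest $t$ for which $\sum_{u\le t}c_u(i_u)\le B\one$ coordinatewise. The reward and the gain of the player are
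\[
\Rew(\mathcal P)=\sum_{t\le\tau}r_t(i_t),\qquad G(\mathcal P)=\E[\Rew(\mathcal P)].
\]
For $d=1$ this is the game of \cite{rft}.

For a distribution $q$ on the actions, let $r_t(q)$ and $c_t(q)$ be the averages under $q$. Let $T(q)$ be the largest $t$ with $\sum_{u\le t}c_u(q)\le B\one$, and let $G(q)=\sum_{t\le T(q)}r_t(q)$. The benchmark is the best fixed action, $\OPT=\max_iG(i)$.

The regret $\OPT-G(\mathcal P)$ is linear already for $d=1$ and $K=\kappa=2$, by a variant of an example in \cite{isss}. Let $B$ be even. In the first $B/2$ rounds, action 1 pays $1/2$ and costs 2, while action 2 pays 0 and costs 1. Afterwards both cost 1 and pay $Z$, where $Z\in\{0,1\}$ is a single fair coin. A player who uses action 1 in $x$ of the first $B/2$ rounds earns $x/2+Z(B/2-x)$, which has mean $B/4$. The mean of $\OPT$ is $3B/8$.

We therefore call a player \emph{$(\alpha,A)$-competitive} if, on every instance,
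\[
\alpha\,G(\mathcal P)\ge\OPT-A .
\]
Committing to a uniformly random action is $(K,0)$-competitive. We write
\[
\Phi_1(x)=\ln x,\qquad \Phi_d(x)=x^{2(d-1)}\quad(d\ge2),
\]
and put $L=\ln(KB)$ and $h=\min\{1,\kappa-1\}$. Throughout, $C$ is a sufficiently large constant, $c_0$ is a sufficiently small one, and $1\le A\le c_0B$. These constants, and those hidden in $O$, $\Omega$ and $\Theta$, depend only on $d$ and $\kappa$.

\section{Adversarial BwK}

This section presents EXP3.KKM and a matching lower bound.

Given a price vector $\theta$, a bandit learner can control the priced cost $\langle\theta,c\rangle$, but it may still exhaust one resource early. If its consumption were continuous in $\theta$, a fixed point theorem would give a price at which no resource runs out early. Bandit feedback obstructs this argument, because changing one action changes all later observations. Algorithm \ref{alg:stable} restores continuity.

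Algorithm \ref{alg:stable} runs for $n$ rounds on data $f_t(i)\in[0,1]$ and $g_t(i)\in[0,1]^D$. The payoff at price $v$ is
\[
u_t^v(i)=f_t(i)-\langle v,g_t(i)\rangle .
\]
For an integer $m\le n$, there is one learner for each point $v$ of the coarse grid $\{0,1/m,\dots,1\}^D$. The input price lies on the fine grid
\[
\Gamma_m=\Big\{\theta\in m^{-2}\mathbb Z_{\ge0}^D:\ \textstyle\sum_j\theta_j=1\Big\}.
\]
Learner $v$ has losses $\ell_t=(1-u_t^v)/(D+1)\in[0,1]^K$ and keeps a distribution $p_t$, initially uniform. Let $\gamma=2^{-D}$ and $\eta=\sqrt{\ln(Kn)/(Kn)}$. The learner sets $\hat\ell_t(i)=\ell_t(i)/(\gamma p_t(i)+\eta)$ if it is shown $\ell_t(i)$, and $\hat\ell_t(i)=0$ otherwise. Its update is
\begin{equation}\label{eq:update}
p_{t+1}(i)=\Big(1-\frac1n\Big)\frac{p_t(i)e^{-\eta\hat\ell_t(i)}}{\sum_{i'}p_t(i')e^{-\eta\hat\ell_t(i')}}+\frac1{Kn}.
\end{equation}

\begin{algorithm}[t]
\caption{Stable learner with price $\theta\in\Gamma_m$}\label{alg:stable}
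\begin{algorithmic}
\For{$t=1,\dots,n$}
\State Set $\rho_t=(1-t/(2n))/m$ and draw $\omega_t$ uniformly from $\{0,1\}^D$.
\For{$j=1,\dots,D$}
\State $V_{t,j}=\{z\in\{0,1/m,\dots,1\}:|z-\theta_j|\le\rho_t\}$.
\State If $V_{t,j}$ has one element, let $v_{t,j}$ be that element.
\State Otherwise let $v_{t,j}$ be the $z\in V_{t,j}$ with $mz\equiv\omega_{t,j}\pmod 2$.
\EndFor
\State Draw $i_t$ from the distribution of learner $v_t$, and play it.
\State If $mv_t\equiv\omega_t\pmod2$, show learner $v_t$ its loss on $i_t$.
\State Apply (\ref{eq:update}) to every learner in $V_t=\prod_jV_{t,j}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $1/(2m)\le\rho_t<1/m$, each $V_{t,j}$ consists of one grid value or two consecutive ones. The set $V_t$ of active learners shrinks with time, and only these at most $2^D$ learners are stored. An active learner is shown a loss exactly when $\omega_t$ equals its parity vector, whatever $\theta$ is. Thus $\theta$ decides when a learner retires, but has no effect on what it learns.

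\begin{algorithm}[t]
\caption{EXP3.KKM}\label{alg:main}
\begin{algorithmic}
\State Let $s_0$ be the largest power of two not exceeding $A/4$.
\State For each $k\ge0$ with $s_k=2^ks_0\le B$, let $m_k=\lceil256d\kappa B/s_k\rceil$.
\State A \emph{plan} is a triple $(k,l,\theta)$ with $l\in\{0,\dots,2k\}$ and $\theta\in\Gamma_{m_k}$, where $D=d$.
\State If $d=1$, plans with the same $l$ behave identically and count as one.
\State Draw a plan uniformly at random and set $\mu=2^{-l}/(4\kappa)$.
\State Run Algorithm \ref{alg:stable} with $n=B$, $m=m_k$, $f=r$, $g=\mu c$ until the game ends.
\end{algorithmic}
\end{algorithm}

EXP3.KKM (Algorithm \ref{alg:main}) runs this subroutine with randomly chosen parameters. The next theorem bounds its competitive ratio.

\begin{theorem}\label{thm:upper}
Let $A\ge C\sqrt{KB}\,L^{3/2}$. There is $\alpha=O(\Phi_d(B/A))$ such that, on every instance and for every distribution $q$,
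\[
\alpha\,G(\mathrm{EXP3.KKM})\ge G(q)-A .
\]
\end{theorem}
\begin{proof}[Outline]
The complete proof is in the Appendix. We cut the life of $q$ into windows according to its remaining time $s$. At the end of such a window, $q$ has at least $s$ units of every resource left. Suppose that no price earns a constant fraction of the reward of $q$ in the window. Then every run stops early, and regret bounds show that it stops with $s/2$ units of some positively priced resource unused. We label the price by that resource. The Knaster--Kuratowski--Mazurkiewicz (KKM) lemma gives $d$ neighbouring prices with all $d$ labels. Their runs are almost identical, so the first of them to stop has every resource to spare, a contradiction.
\end{proof}

The next theorem shows that this ratio cannot be improved.

\begin{theorem}\label{thm:lower}
For every $K\ge1$, there are a distribution over instances and a number $W\ge A/K$ such that every player has expected reward at most $W$, while
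\[
\E[\OPT]-A=\Omega\big(\min\{K,\Phi_d(B/A)\}\big)\cdot W .
\]
This holds even if the player sees all outcomes of round $t$ before choosing $i_t$.
\end{theorem}
\begin{proof}[Outline]
The complete proof is in the Appendix. For $d\ge2$, all reward comes in the last $\lceil2A\rceil$ rounds that the best action can afford. To reach them, the player must guess $d-1$ exchange rates between the resources, each to precision $O(A/B)$. It must then guess $d-1$ amounts to exchange at those rates, to the same relative precision. For $d=1$, the player faces offers of increasing value and decreasing duration.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower}, together with the trivial ratio $K$, show that for $C\sqrt{KB}L^{3/2}\le A\le c_0B$ the optimal competitive ratio is
\begin{equation}\label{eq:main}
\Theta\big(\min\{K,\ \Phi_d(B/A)\}\big).
\end{equation}
Up to logarithms, this range of $A$ begins at the minimax regret of bandits without costs \cite{exp3}. The two kinds of guess in the lower bound correspond to the two grids of the algorithm. The coarse cell of $\theta$ fixes the exchange rates. The position of $\theta$ in its cell fixes the retirement times, and through them the amounts.

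\section{One algorithm for both stochastic and adversarial BwK}

Call a sequence of players $(\mathcal P_B)$ \emph{$\epsilon$-consistent} if, for every fixed stochastic instance, $G(\mathcal P_B)\ge(1-\epsilon)\E[\OPT]-o(B)$ as $B\to\infty$. The next theorem shows that tossing a coin between a stochastic and an adversarial algorithm is an order optimal way to combine them.

\begin{theorem}\label{thm:both}
Fix $K\ge2$, $\delta\in(0,c_0]$ and $\epsilon\in(0,1]$. The best $\alpha$ for which an $\epsilon$-consistent sequence is $(\alpha,\delta B)$-competitive for all large $B$ is
\[
\Theta\big(\min\{K,\Phi_d(1/\delta)\}/\epsilon\big).
\]
In particular, sublinear stochastic regret excludes every finite $\alpha$.
\end{theorem}
\begin{proof}
For the upper bound, run a player attaining (\ref{eq:main}) with probability $\epsilon$. Otherwise, try each action $\lceil\sqrt B\rceil$ times, and commit to the one with the largest ratio of empirical mean reward to largest empirical mean cost. By the law of large numbers, this second player has regret $o(B)$ on each stochastic instance.

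For the lower bound, consider the constant instance in which action 1 pays $\beta=\epsilon\delta/K$ and costs $(1+h)\one$, while the others pay 0 and cost $\one$. Let $x$ count the plays of the other actions in the first $n=\lfloor B/4\rfloor$ rounds. The reward is at most $\beta(B-x)/(1+h)$, so consistency gives $\E[x]\le\epsilon B+o(B)$. Hence $\Prb(x\ge n/2)\le9\epsilon$ for large $B$.

Now change the instance after round $n$. All actions pay 0 and cost $\one$ until actions $2,\dots,K$ have $B'=\lfloor hn/2\rfloor$ units left. Then comes the random instance of Theorem \ref{thm:lower} for these $K-1$ actions, budget $B'$ and $A=\delta B$, with action 1 copying action 2. If $x<n/2$, the player stops before this last part. Otherwise it enters it with at most $B'$ units, and earns at most $W$ there in expectation. Its gain is thus at most $\beta n+9\epsilon W\le10\epsilon W$. Since $B'=\Theta(B)$, Theorem \ref{thm:lower} gives the claim.
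\end{proof}

We next replace the expectation by a high probability requirement. Call a player \emph{$(\alpha,A,\beta)$-reliable} if $\Prb(\alpha\Rew(\mathcal P)\ge\OPT-A)\ge1-\beta$ on every instance.

\begin{theorem}\label{thm:hp}
Let $0<\beta<1/2$. For $d\ge2$, no player is $(\alpha,A,\beta)$-reliable for any $\alpha$. For $d=1$, reliability requires $\alpha=\Omega(\min\{1/\beta,B/A\})$. If $d=1$ and $A\ge C(KL)^{1/4}B^{3/4}$, some player is $(2B/A,A,1/B)$-reliable.
\end{theorem}

The proof is in the Appendix. With one resource, the ratio therefore rises from $\Theta(\log(B/A))$ in expectation to $\Theta(B/A)$ with high probability. With a null action, both ratios are logarithmic \cite{isss}.

\section{BwK with vanishing cost}

So far every cost was bounded away from zero. Now let $c_t(i)\in[0,1]^d$, and let the game last exactly $T$ rounds. Say that the player \emph{$\delta$-matches} $q$ if
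\[
\sum_{t\le T}r_t(i_t)\ge\sum_{t\le T}r_t(q)-\delta T
\quad\text{and}\quad
\sum_{t\le T}c_t(i_t)\le\sum_{t\le T}c_t(q)+\delta T\one .
\]
If $q$ is the best distribution that respects the budgets over the whole game, matching $q$ keeps both regret and overspending below $\delta T$. The next theorem quantifies the impossibility result of \cite{mty}.

\begin{theorem}\label{thm:match}
Let $C\sqrt{K\ln(KT)/T}\le\delta\le c_0$. There is a player that, for every instance and every $q$, $\delta$-matches $q$ with probability $\Omega(\delta^{2d})$. Conversely, for every player there are an instance and an action, of total reward $T/2$ and total cost $(T/2)\one$, that is $\delta$-matched with probability $O(1/K+\delta^{2d})$.
\end{theorem}
\begin{proof}
We use Lemmas \ref{lem:stable}, \ref{lem:kkm} and \ref{lem:gadget} of the Appendix. Put $D=d+1$, $f=0$ and $g_t=(c_t,1-r_t)$. Run Algorithm \ref{alg:stable} with $n=T$, $m=\lceil80D/\delta\rceil$ and $\theta$ uniform in $\Gamma_m$. Let $X^\theta=\sum_t(g_t(i_t^\theta)-g_t(q))$.

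By Lemma \ref{lem:stable}(a), with probability at least $1/2$ we have $\langle\theta,X^\theta\rangle\le\delta T/2$ for all $\theta$. Label each $\theta$ by a coordinate $j$ with $\theta_j>0$ and $X_j^\theta\le\delta T/2$. Lemmas \ref{lem:kkm} and \ref{lem:stable}(b) then give a price with $X^\theta\le\delta T\one$. The player draws this price with probability $1/|\Gamma_m|=\Omega(\delta^{2d})$.

For the converse, let $g$ be the sequence of Lemma \ref{lem:gadget} with $w=\delta T$, $n=\lfloor T/(10D)\rfloor$, the largest admissible $K_1\le K$, and $i^*$ uniform. Extra actions are duplicates, and the remaining rounds have $g_t=\one/2$. The action $i^*$ is matched with probability at most $1/K_1$.
\end{proof}

The exponent here is $2d$ because the reward must also be matched additively. In Theorem \ref{thm:upper} a constant fraction of the reward is enough, which saves one dimension.

\section{Conclusion}

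Without a null action, the competitive ratio of adversarial BwK is logarithmic for one resource and polynomial, with exponent exactly $2(d-1)$, for $d\ge2$ resources. Neither guarantee can be combined with sublinear stochastic regret or made to hold with high probability. We have not determined the dependence of the constants on $d$ and $c_{min}$, or the ratio for all additive losses below $\sqrt{KB}$. The optimal ratio against distributions when $K$ is small is also open.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}

The proof uses Lemmas \ref{lem:stable} and \ref{lem:kkm}, which follow it.

\begin{proof}
Fix $q$, put $T^*=T(q)$, and let $\Delta$ be as in Lemma \ref{lem:stable} with $D=d$ and $n=B$. Take $C$ so large that $A\ge512\kappa\Delta L$ and $s_0\ge512d\kappa$. Then $m_k\le B$ for all $k$.

\emph{Windows.} Define
\[
I_k=\{t\ge1:\ T^*-2s_k<t\le T^*-s_k\},\qquad U_k=\sum_{t\in I_k}r_t(q).
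\]
There are at most $2L$ windows, and they cover all rounds up to $T^*-s_0$. Call $k$ \emph{heavy} if $U_k\ge\max\{2^{-k}s_0,\ 64\kappa\Delta\}$. The other windows and the last $s_0$ rounds contribute at most $3s_0+128\kappa\Delta L\le A$ to $G(q)$. Hence
\begin{equation}\label{eq:heavy}
\sum_{k\text{ heavy}}U_k\ge G(q)-A .
\end{equation}

\emph{One heavy window.} Fix a heavy $k$, and write $s=s_k$ and $m=m_k$. Since $4^{-k}\le U_k/s\le1$, there is $l=l(k)\in\{0,\dots,2k\}$ with $2^{-l}\le U_k/s<2^{1-l}$. For $\mu=2^{-l}/(4\kappa)$ this gives
\[
4\kappa\mu s\le U_k<8\kappa\mu s,\qquad \Delta\le\mu s/8 .
\]
Let $G(k,l,\theta)$ be the gain of a plan. We claim that
\begin{equation}\label{eq:claim}
\sum_{\theta\in\Gamma_m}G(k,l,\theta)\ge\frac{U_k}{64\kappa}.
\end{equation}

Couple the runs as in Lemma \ref{lem:stable}, and continue each for $B$ rounds regardless of the budget. Write $R^\theta(I)$ and $C^\theta(I)$ for the reward and the cost vector of run $\theta$ on an interval $I$. Write $R^*(I)$ and $C^*(I)$ for those of $q$. An argument $t$ stands for $[1,t]$.

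We have $\bar g=\mu\kappa$ and $dB\mu\kappa/m\le\mu s/8$. So, with probability at least $1/2$, all $\theta$ and $I$ satisfy
\begin{equation}\label{eq:lagr}
R^\theta(I)-\mu\langle\theta,C^\theta(I)\rangle\ge R^*(I)-\mu\langle\theta,C^*(I)\rangle-\mu s/4 .
\end{equation}
We show that on this event some run earns at least $\mu s/4>U_k/(32\kappa)$ before it stops. This implies (\ref{eq:claim}).

Suppose not, and let $\tau_\theta$ be the last round that run $\theta$ can afford. Since $|I_k|\le s$, (\ref{eq:lagr}) gives
\[
R^\theta(I_k)\ge U_k-\mu\kappa s-\mu s/4\ge2\mu s .
\]
Therefore $\tau_\theta<T^*-s$ for every $\theta$. All costs are at least 1, so $C^*(\tau_\theta)\le(B-s)\one$. Applying (\ref{eq:lagr}) to $[1,\tau_\theta]$, and using $R^\theta(\tau_\theta)<\mu s/4$, we get
\[
\langle\theta,C^\theta(\tau_\theta)\rangle\le B-s+s/4+s/4=B-s/2 .
\]
We can thus label $\theta$ by a resource $j$ with $\theta_j>0$ and $C_j^\theta(\tau_\theta)\le B-s/2$.

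Take $\theta^1,\dots,\theta^d$ from Lemma \ref{lem:kkm}, and let $\theta$ be the one among them with the smallest $\tau_\theta$. By Lemma \ref{lem:stable}(b), the cumulative costs of any two of these runs differ by at most $20d\kappa B/m\le s/8$ at all times. Cumulative costs increase with time, so for every $j$
\[
C_j^\theta(\tau_\theta)\le C_j^{\theta^j}(\tau_{\theta^j})+s/8\le B-3s/8\le B-\kappa .
\]
Run $\theta$ can then afford round $\tau_\theta+1$, a contradiction. This proves (\ref{eq:claim}).

\emph{Summing over windows.} Let $N$ be the number of plans. For $d\ge2$, we have $|\Gamma_m|\le(m^2+1)^{d-1}$, and so
\[
N=O\Big(\sum_{k\ge0}(2k+1)(2^{-k}B/s_0)^{2(d-1)}\Big)=O(\Phi_d(B/A)).
\]
Different windows use different plans. By (\ref{eq:heavy}) and (\ref{eq:claim}), the gain is at least $(G(q)-A)/(64\kappa N)$.

For $d=1$, we have $N=O(\ln(B/A))$, but several heavy windows may share a value of $l$. If $k$ is the largest of them, their rewards sum to at most $2^{1-l}\cdot2s_k\le4U_k$. Applying (\ref{eq:claim}) to this $k$ for each $l$, the gain is at least $(G(q)-A)/(256\kappa N)$.
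\end{proof}

\begin{lemma}\label{lem:stable}
Let $n\ge2$, $m\le n$, and $g_t(i)\in[0,\bar g]^D$ with $\bar g\le1$. The runs $(i_t^\theta)_{t\le n}$ of Algorithm \ref{alg:stable}, for all $\theta\in\Gamma_m$, can be coupled so that the following hold.

(a) With probability at least $1-1/n$, for all $\theta$, all intervals $I\subseteq[1,n]$ and all distributions $q$,
\[
\sum_{t\in I}\big(u_t^\theta(q)-u_t^\theta(i_t^\theta)\big)\le\Delta+\frac{Dn\bar g}{m},
\]
where $\Delta=C_D\sqrt{Kn\ln(Kn)}$ and $C_D\ge1$ depends only on $D$.

(b) If $\|\theta-\theta'\|_\infty\le2/m^2$, then $i_t^\theta\ne i_t^{\theta'}$ in at most $20Dn/m$ rounds.
\end{lemma}
\begin{proof}
\emph{The coupling.} Run all $(m+1)^D$ learners at once. At round $t$, each learner $v$ draws a proposal $a_{t,v}$ from its distribution. One vector $\omega_t$ is drawn independently of the proposals, and $v$ is shown the loss of $a_{t,v}$ if and only if $mv\equiv\omega_t\pmod2$. Put $i_t^\theta=a_{t,v_t(\theta)}$.

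In Algorithm \ref{alg:stable}, a learner in $V_t$ has been active in all earlier rounds. In each of them it was selected and shown a loss whenever its parity vector came up, and it was shown nothing otherwise. Hence $(i_t^\theta)$ has the law of Algorithm \ref{alg:stable}.

\emph{Part (b).} The two actions agree unless $V_{t,j}(\theta)\ne V_{t,j}(\theta')$ for some $j$. In that case $\rho_t$ lies between $|z-\theta_j|$ and $|z-\theta'_j|$ for some grid value $z$. For each $j$, at most four values of $z$ can occur. The two distances differ by at most $2/m^2$, and $\rho_t$ drops by $1/(2nm)$ per round. Each pair $(j,z)$ therefore accounts for at most $4n/m+1\le5n/m$ rounds.

\emph{Part (a), one learner.} This step follows \cite{neu}. Let $H$ be a large multiple of $\ln(Kn)$, depending on $D$. Each concentration bound below fails with probability at most $e^{-H}$. There are $(Kn)^{O(D)}$ of them, so all hold together with probability at least $1-1/n$.

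Fix a learner, let $a_t$ be its proposal, and let $b_t\in\{0,1\}$ indicate that it is shown a loss. Then $b_t$ has mean $\gamma$, independently of $a_t$. From (\ref{eq:update}), $\ln x\le x-1$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\ln\frac{p_{t+1}(i)}{p_t(i)}\ge-\frac2n-\eta\hat\ell_t(i)+\eta\langle p_t,\hat\ell_t\rangle-\frac{\eta^2}{2}\langle p_t,\hat\ell_t^{\,2}\rangle .
\]
The definition of $\hat\ell_t$ gives
\[
\gamma\langle p_t,\hat\ell_t\rangle=b_t\ell_t(a_t)-\eta\|\hat\ell_t\|_1,\qquad
\gamma\langle p_t,\hat\ell_t^{\,2}\rangle\le\|\hat\ell_t\|_1 .
\]
Summing over $I$ and using $1/(Kn)\le p_t(i)\le1$, we obtain
\begin{equation}\label{eq:ix}
\sum_{t\in I}\Big(\frac{b_t\ell_t(a_t)}{\gamma}-\hat\ell_t(i)\Big)\le\frac{\ln(Kn)+2}{\eta}+\frac{3\eta}{2\gamma}\sum_{t\in I}\|\hat\ell_t\|_1 .
\end{equation}

Let $x=\eta\ell_t(i)b_t\one(a_t=i)/(\gamma p_t(i))$. Then $\eta\hat\ell_t(i)\le x/(1+x)\le\ln(1+x)$, so the conditional mean of $e^{\eta\hat\ell_t(i)}$ is at most $e^{\eta\ell_t(i)}$. Markov's inequality gives $\sum_I\hat\ell_t(i)\le\sum_I\ell_t(i)+H/\eta$ for all $i$ and $I$. Azuma's inequality gives $\sum_I(1-b_t/\gamma)\ell_t(a_t)\le\sqrt{2nH}/\gamma$. Substituting in (\ref{eq:ix}),
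\[
\sum_{t\in I}(\ell_t(a_t)-\ell_t(i))=O(\sqrt{KnH}+KH).
\]
The left side is also at most $n$, so it is $O(\sqrt{KnH})$.

\emph{Part (a), one price.} Fix $\theta$, $i$ and $I$, and put $y_t(v)=u_t^v(i)-u_t^v(a_{t,v})$. Given the past and the current proposals, $v_t$ is uniform on $V_t$. By Azuma's inequality,
\[
\sum_{t\in I}y_t(v_t)\le\sum_{t\in I}\frac1{|V_t|}\sum_{v\in V_t}y_t(v)+O(\sqrt{nH}).
\]
Each $V_{t,j}$ changes at most once, so $I$ splits into at most $D+1$ intervals on which $V_t$ is constant. By the previous step, the right side is $O(\sqrt{KnH})$. Replacing the price $v_t$ by $\theta$ changes each term by at most $D\bar g/m$. Averaging over $i\sim q$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:kkm}
Give each $\theta\in\Gamma_m$ a label $j$ with $\theta_j>0$. Then there are $\theta^1,\dots,\theta^D\in\Gamma_m$, with labels $1,\dots,D$, at pairwise $\ell_\infty$ distance at most $2/m^2$.
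\end{lemma}
\begin{proof}
We use the KKM lemma \cite{kkm}: if $F_1,\dots,F_D$ are closed subsets of the probability simplex, and each point $x$ of the simplex lies in some $F_j$ with $x_j>0$, then the sets have a common point. Let $F_j$ consist of the points within $1/m^2$ of a grid point labelled $j$. Given $x$, round the coordinates of $m^2x$ up or down while preserving their sum. This gives a grid point within $1/m^2$ of $x$ whose support lies in that of $x$. So the hypothesis holds, and a common point of the $F_j$ yields the required grid points.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
It is enough to consider deterministic players. Actions not mentioned below duplicate an existing one. Rounds not mentioned pay 0 and cost $\one$.

\emph{The case $d\ge2$.} Put $s=\lceil2A\rceil$. Apply Lemma \ref{lem:gadget} with $D=d$, $w=(s+1)/h$, $n=\lfloor B/(40d)\rfloor$ and the largest admissible $K_1\le K$. Then $K_1=\Omega(\min\{K,\Phi_d(B/A)\})$.

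Draw $i^*$ uniformly from $[K_1]$. The first $n'$ rounds pay 0 and cost $\one+hz_t(i)$. After them, $i^*$ has used the same amount, at most $3B/8$, of every resource. Continue with unit costs until its remaining budget lies in $[s,s+1)$. In the next $s$ rounds, every action pays 1 and costs $\one$.

Thus $\OPT\ge s$. A player who earns anything has overspent $i^*$ by at most $s+1=hw$ on every resource. By Lemma \ref{lem:gadget}, this has probability at most $1/K_1$. We take $W=s/K_1$, and note that $\OPT-A\ge s/2=K_1W/2$.

\emph{The case $d=1$.} There are $M=\min\{K,\lfloor\log_{4/h}(B/(4A))\rfloor\}$ phases. Put
\[
B_1=B,\qquad N_i=\lfloor B_i/(1+h)\rfloor,\qquad B_{i+1}=B_i-N_i .
\]
Since $B_{i+1}\ge hB_i/2$, the choice of $M$ gives $N_i\ge2^iA/h$ for $i\le M$. It follows that $B_{i+1}\le hN_i+2\le2hN_i$.

Phase $i$ lasts $N_i$ rounds. In it, action $i$ pays $2^iA/N_i$ and costs $1+h$, while the others pay 0 and cost 1. Draw $J\in[M]$ with $\Prb(J\ge i)=2^{1-i}$, and set all rewards after phase $J$ to zero. Action $J$ can afford all of phase $J$, so $\E[\OPT]\ge A\,\E[2^J]=(M+1)A$.

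When $J=M$, let $y_iN_i$ be the number of rounds in which the player is paid by the offer of phase $i$. The player behaves in the same way in phase $i$ whenever $J\ge i$, so its expected reward is $2A\sum_iy_i$. Let $l$ be the last phase with $y_l>0$. Reaching it requires $\sum_{i<l}hy_iN_i\le B_l$. Since $B_l\le B_{i+1}\le2hN_i$ for $i<l$, we get $\sum_{i<l}y_i\le2$. The expected reward is therefore at most $W=6A$, and $\E[\OPT]-A\ge MW/6$.
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $D\ge2$ and $n\ge1$ be integers, let $w\ge1$, and let $K_1$ be a power of two with
\[
K_1\le\max\big\{1,\ (n/(48Dw))^{2(D-1)}\big\}.
\]
There are $n'\le10Dn$ and, for each $i^*\in[K_1]$, vectors $z_t(i)\in[0,1]^D$ for $t\le n'$ and $i\in[K_1]$, with the following properties.

(a) $\sum_tz_t(i^*)=(n'/2)\one$.

(b) A deterministic player who sees $z_t$ before choosing $i_t$ achieves $\sum_tz_t(i_t)\le(n'/2+w)\one$ for at most one value of $i^*$.
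\end{lemma}
\begin{proof}
The case $K_1=1$ is trivial. Otherwise, write $K_1=\prod_{j<D}2^{k_j}2^{k'_j}$ with every factor at most $n/(24Dw)$. An action is indexed by signs $\sigma_{j,l}\in\{\pm1\}$ for $0\le l<k_j$, and integers $0\le y_j<2^{k'_j}$, for each $j<D$. Let $(\sigma^*,y^*)$ be the index of $i^*$.

\emph{Hidden prices.} Put $\zeta=3Dw/n$, $S_l=2\zeta(2^l-(3/2)^l)$ and $x_l=S_{l+1}-S_l>0$. Then
\begin{equation}\label{eq:gap}
x_l-\sum_{l'<l}x_{l'}=S_{l+1}-2S_l=\zeta(3/2)^l,\qquad S_{k_j}\le1/4 .
\end{equation}
Let $\pi_D=1$ and, for $j<D$, let $\pi_j=\frac12+\sum_l\sigma^*_{j,l}x_l\in[\frac14,\frac34]$.

\emph{The sequence.} Let $e_1,\dots,e_D$ be the unit vectors. For $j=1,\dots,D-1$ in turn, there are two stages.
\begin{enumerate}
\item For $l=k_j-1,\dots,0$, there is a block of $\lceil n(2/3)^l\rceil$ rounds with rate $\lambda=\frac12+\sum_{l'>l}\sigma^*_{j,l'}x_{l'}$. In this block, an action has $z_t=\lambda e_D$ if its sign $\sigma_{j,l}$ is $+1$, and $z_t=e_j$ otherwise.
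\item There are $n$ further rounds. An action has $z_t=e_j$ in the first $y_j\lceil9Dw\rceil\le n$ of them, and $z_t=\pi_je_D$ in the rest.
\end{enumerate}
This first half has at most $5n$ rounds for each $j$. The second half has one round for each round $t$ of the first, in which every action has the vector $\one-z_t(i^*)$. This gives (a).

\emph{Conditions for success.} Let $X=\sum_t(z_t(i_t)-z_t(i^*))$. Only the first half contributes to $X$, and success means $X\le w\one$. In block $(j,l)$, (\ref{eq:gap}) gives
\[
\sigma^*_{j,l}(\pi_j-\lambda)\ge\zeta(3/2)^l .
\]
So each round of this block in which the player's vector differs from that of $i^*$ adds at least $\zeta(3/2)^l$ to $\langle\pi,X\rangle$. All other rounds add zero. Success therefore implies
\[
0\le\langle\pi,X\rangle\le Dw .
\]
This has two consequences. First, the player agrees with $i^*$ in a strict majority of the rounds of every block, since otherwise $\langle\pi,X\rangle\ge n\zeta/2>Dw$. Second, $\pi_jX_j\ge-(D-1)w$, and hence $|X_j|\le4Dw$, for every $j<D$.

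\emph{At most one index succeeds.} Suppose that two do. If their signs differ, consider the earliest block whose sign differs. The two sequences are identical through the end of that block, so the player acts identically in it. It cannot agree with both indices in a strict majority of its rounds.

If the signs are equal, the two first halves are identical, since they do not depend on $y^*$. The player again acts identically. Some $y^*_j$ differs, so the two values of $X_j$ differ by at least $9Dw$. This contradicts $|X_j|\le4Dw$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hp}}

\begin{proof}
For $d\ge2$, the construction for Theorem \ref{thm:lower} has $K_1\ge2$. On one of its instances the player earns nothing with probability at least $1/2$, although $\OPT>A$.

\emph{Lower bound for $d=1$.} Let $N=\lfloor B/4\rfloor$ and $s=\lceil2A\rceil$. In the base instance, action 1 pays $2A/N$ and costs $1+h$ in the first $N$ rounds. Every other outcome is reward 0 and cost 1. Let $x_t$ count the plays of action 1 up to round $t$. Since $\OPT=2A$, reliability gives $\Prb(x_N\ge N/(2\alpha))\ge1-\beta$.

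For $t\le N$, modify the instance by ending the offer of action 1 after round $t$, and by letting all actions pay 1 in rounds $B-s+1,\dots,B$. Now $\OPT\ge2A$. A player with $s/h\le x_t<N/(2\alpha)$ stops before the late rewards and earns less than $A/\alpha$. This event therefore has probability at most $\beta$, and its probability is the same in the base instance.

The count $x_t$ grows in steps of at most one. Summing over $t\le N$ gives
\[
(1-\beta)\Big(\frac N{2\alpha}-\frac sh-1\Big)\le\beta N,
\]
and so $1/\alpha=O(\beta+A/B)$.

\emph{Upper bound for $d=1$.} Run Algorithm \ref{alg:stable} with $n=m=B$, $f=r$, $g=\mu c$ and $\mu=A/(2B)$. Let $R(t),C(t)$ be the cumulative reward and cost of the player. Let $R^*(t),C^*(t)$ be those of the best action, which stops at $T^*$. By Lemma \ref{lem:stable}, with probability at least $1-1/B$,
\[
R(t)-\mu C(t)\ge R^*(t)-\mu C^*(t)-2\Delta\quad\text{for all }t .
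\]
If $\tau\ge T^*$, this gives $\OPT\le\Rew+A/2+2\Delta$. If $\tau<T^*$, then $C(\tau)>B-\kappa$. No reward exceeds its cost and $\mu\le1$, so
\[
\OPT\le R^*(\tau)+B-C^*(\tau)\le\kappa+(\Rew+2\Delta)/\mu .
\]
The assumption on $A$ makes $2\Delta\le A/2$ and $\kappa+2\Delta/\mu\le A$. In both cases $(2B/A)\Rew\ge\OPT-A$.
\end{proof}

\end{document}
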